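# Maximizing Sum Rate on Metric Interference Networks: Quasi-Polynomial Approximation of Joint Beamforming and Power Control, and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sum rate maximization over powers and beamformers is NP-hard, and the usual algorithms guarantee only a stationary point. We show that, under a total power constraint, the triangle inequality makes near-global optimization possible. The nodes lie in an arbitrary given metric space, with no bound on its dimension, and the path-loss exponent $\alpha>0$ is fixed. We assume that no gain exceeds the path-loss value by more than a factor $\kappa$. We also assume that no $K$ transmitters and $K$ receivers can push all their mutual gains more than a factor $\kappa$ below it.

A $(1-\epsilon)$-optimal solution can then be found in quasi-polynomial time when $\kappa$, $K$, $1/\epsilon$ and the number of antennas per node are polylogarithmic. For multiantenna receivers, the peak SNR must also be at most quasi-polynomial. Rayleigh fading with arbitrary bounded shadowing meets the channel assumptions with high probability. Under per-transmitter power constraints, the guarantee holds against solutions whose active links meet an SIR floor, and the unrestricted problem is NP-hard to approximate within some constant.

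Under the Exponential Time Hypothesis, quasi-polynomial time is necessary. Moreover, polynomial time cannot guarantee any fixed fraction of the optimum above $2^{-\alpha}$, even with single antennas.

**Index Terms—** Sum rate, Beamforming, Power control, MMSE, Interference channel, Approximation scheme.

## I. Introduction

We consider a network of multiantenna transmitters and receivers that share one band, know their channels, and treat interference as noise. The goal is to choose the powers and linear beamformers of $L$ data streams so as to maximize a weighted sum rate.

Tan, Chiang and Srikant [1] studied this problem on the downlink under a total power constraint. They solved the power control problem when a certain nonnegative matrix has a nonnegative quasi-inverse, a condition of low to moderate interference. For general interference, their convergence guarantees require a start near the optimum or a special choice of weights. They asked for an explanation of the global optimality seen in their experiments.

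Some assumption on the channel is needed, since the problem is NP-hard [2], [3]. Iterative methods such as WMMSE [4] reach stationary points, and global methods such as [5] have no subexponential guarantee. With single antennas and exact path loss, polynomial-time approximations are known. Kesselheim [6] obtains a factor $O(\log L)$ in any metric, for utilities that vanish at a signal-to-interference ratio (SIR) below one. When $\alpha$ exceeds the doubling dimension, the factors are $O(\log^*\Delta)$ for a common fixed rate [7] and $O(\log\log\Delta)$ with rate control [8], where $\Delta$ measures the spread of the effective link lengths. These factors grow with the instance, and the results cover neither beamforming nor the exploitation of a known fading state.

We obtain the factor $1-\epsilon$ for joint beamforming and power control, at any interference level and in any metric. The two channel assumptions are given in Definition 1. The running time is quasi-polynomial in the parameter range stated in the abstract. We also show that, under the Exponential Time Hypothesis (ETH), it cannot be made polynomial.

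The main observation is that any metric can be split, at a small loss, into clusters between which the path-loss matrix is within a polylogarithmic factor of rank one. In a suitable near-optimal solution, only a few active links are exceptions. The interference between clusters therefore has a short description, which can be guessed. The guess is enforced through prices and only on average. This suffices because a rate is convex in the interference.

Several tools are borrowed. We use the device of [1] that absorbs the total power constraint into the gain matrix. Linearizing in the interference is the idea behind interference pricing [10]; see also [11]. Recursive decomposition follows [12], region growing follows [13], and guessing a sample follows [14], [15]. The beam codebook uses a maximum-volume basis as in [16], and the price update is from [17]. Metric descriptions of measured gains were proposed in [9].

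Section II gives the model. Section III states the main theorems and reduces the problem to a finite one. Section IV describes the decomposition, Section V the algorithm, and Section VI the lower bounds. Section VII concludes, and the proofs are collected in the Appendix.

Vectors and matrices are in boldface, $(\cdot)^\dagger$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $B(x,R)$ for a closed ball and $y_+=\max\{y,0\}$.

## II. System Model

The transmitters and receivers are distinct points of a finite metric space with distance $d$. Each transmitter has $N_t$ antennas, each receiver has $N_r$, and $N=\max\{N_t,N_r\}$. The channel from transmitter $s$ to receiver $r$ is $\mathbf H_{rs}\in\mathbb C^{N_r\times N_t}$, and the noise power at $r$ is $n_r>0$.

There are $L\ge2$ links. Link $l$ is a data stream from $s_l$ to $r_l$, of length $d_l=d(r_l,s_l)$. Links may share either endpoint, and every node belongs to some link. Link $l$ uses a transmit vector $\mathbf b_l$ with power $p_l=\|\mathbf b_l\|^2$, and a unit receive vector $\mathbf v_l$. It is *active* if $p_l>0$. Its SIR is

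$$\mathsf{SIR}_l=\frac{|\mathbf v_l^\dagger\mathbf H_{r_ls_l}\mathbf b_l|^2}{n_{r_l}+\sum_{j\ne l}|\mathbf v_l^\dagger\mathbf H_{r_ls_j}\mathbf b_j|^2}.\tag{1}$$

Throughout, $\alpha>0$ is a fixed rational number.

*Definition 1 (Metric network):* Let $\kappa,K\ge1$. The network is $(\kappa,K)$-metric if the following two conditions hold.

1) $\|\mathbf H_{rs}\|^2\le\kappa\,d(r,s)^{-\alpha}$ for all $r,s$.
2) For any $K$ distinct transmitters and $K$ distinct receivers, and any unit vectors $\mathbf u_s,\mathbf v_r$ attached to them, at least one of the $K^2$ pairs satisfies
$$|\mathbf v_r^\dagger\mathbf H_{rs}\mathbf u_s|^2\ge\kappa^{-1}d(r,s)^{-\alpha}.\tag{2}$$

For $N=K=1$, this allows every gain to deviate arbitrarily from path loss within a factor $\kappa$. Larger $K$ allows deep fades and exact nulls. In particular, the standard fading model qualifies.

*Lemma 1:* Let $\mathbf H_{rs}=(\xi_{rs}d(r,s)^{-\alpha})^{1/2}\mathbf Z_{rs}$, where all entries of the matrices $\mathbf Z_{rs}$ are independent $\mathcal{CN}(0,1)$ and the shadowing factors $\xi_{rs}\in[1/\kappa_0,\kappa_0]$ are arbitrary. Put $W=N^2\log(2N^2L^3)$. With probability at least $1-1/L$, the network is $(\kappa,K)$-metric for

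$$\kappa=16\kappa_0W,\qquad K=\lceil\log_2(2L)+2N\log_2(24\sqrt W)\rceil .$$

Rounding each $\mathbf H_{rs}$ by at most $\frac12(\kappa d(r,s)^\alpha)^{-1/2}$ in norm costs only a factor 4 in $\kappa$. We take all data, including $d$, $\kappa$ and $K$, to be rational, and write $\Lambda$ for the input length in bits.

## III. Weighted Sum Rate Maximization

### A. Problem statement and main results

Given weights $w_l>0$, the problem is

$$\begin{array}{ll}\text{maximize}&\sum_l w_lU(\mathsf{SIR}_l)\\ \text{subject to}&\sum_l p_l\le\bar P,\quad\|\mathbf v_l\|=1\ \ \forall\,l,\\ \text{variables:}&\mathbf b_l,\mathbf v_l\ \ \forall\,l,\end{array}\tag{3}$$

where $U(\gamma)=\log(1+\gamma)$ or $U(\gamma)=\gamma/(1+\gamma)$. The first choice gives the weighted sum rate. The second is one minus the mean squared error (MSE) $1/(1+\gamma)$. Both functions are increasing and concave, and both satisfy $\gamma/(1+\gamma)\le U(\gamma)\le\gamma$. For both, $J\mapsto U(S/J)$ is convex.

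Set $\Gamma=1$ if $N_r=1$. Otherwise set $\Gamma=1+\max_{r,s}P_{\max}\|\mathbf H_{rs}\|^2/n_r$, where $P_{\max}$ is the largest power budget.

*Theorem 1:* There is a deterministic algorithm that, given a $(\kappa,K)$-metric network and $\epsilon\in(0,1)$, finds a feasible point of (3) with at least $1-\epsilon$ times the optimal value. Its running time is

$$\exp\Big(O\big((\kappa KN\epsilon^{-1}\log(\Lambda\Gamma))^{C}\big)\Big),\tag{4}$$

where $C$ and the implied constant depend only on $\alpha$.

*Theorem 2:* Replace the total power constraint by $\sum_{l:s_l=s}p_l\le\bar P_s$ for every transmitter $s$, and let $\delta\in(0,1]$. On a $(\kappa,K)$-metric network, one can find a feasible point whose value is at least $1-\epsilon$ times that of every feasible point with $\mathsf{SIR}_l\ge\delta$ on its active links. The running time is (4) with $\epsilon\delta$ in place of $\epsilon$. The output need not itself meet the floor $\delta$.

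Lemma 1 now gives the following.

*Corollary 1:* In the model of Lemma 1, let $N$, $\kappa_0$, $1/\epsilon$ and $\log\Gamma$ be polylogarithmic in $\Lambda$. The algorithm of Theorem 1 runs in time $\exp((\log\Lambda)^{O(1)})$. With probability at least $1-1/L$ over the fading, it returns a $(1-\epsilon)$-optimal solution of (3).

*Remark 1:* If $\sum_lw_l=1$, Theorem 1 also minimizes the weighted sum MSE within an additive $\epsilon$. If each user is given $N$ links of equal weight, then (3) is the usual log-determinant problem. Indeed, a singular value decomposition of the whitened channel separates a user's streams without changing its transmit covariance.

In what follows, $\epsilon$ is small and we prove the factor $1-O(\epsilon)$. Rescaling $\epsilon$ then gives the theorems.

### B. Removing links of low SIR

Under a total power constraint, an SIR floor is almost free.

*Lemma 2:* Let $\delta=\epsilon^2/3$. Problem (3) has a feasible point with at least $1-2\epsilon$ times the optimal value, in which all but at most $1/\delta$ active links have $\mathsf{SIR}_l\ge\delta$.

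From here on we treat both theorems together, with $\delta=\epsilon^2/3$ in Theorem 1. Let OPT be the benchmark value in the theorem concerned. Let $V$ be the best value attainable with one active link. We may assume $V>0$.

### C. Labels and prices

For Theorem 1, put $\sigma_l=n_{r_l}/\bar P$ and $z_l(\mathbf b)=\sigma_l\|\mathbf b\|^2$. For Theorem 2, put $\sigma_l=0$ and $z_l(\mathbf b)=n_{r_l}$. Define

$$C_{lj}(\mathbf v,\mathbf b)=|\mathbf v^\dagger\mathbf H_{r_ls_j}\mathbf b|^2+\sigma_l\|\mathbf b\|^2 .$$

A *label* of link $l$ is either "off" or a triple $o_l=(\mathbf v_l,\mathbf b_l,J_l)$ with $\mathbf b_l\neq\mathbf 0$. Here $J_l\ge0$ is a nominal interference level. The label has utility and price

$$u_l=w_lU\!\left(\frac{|\mathbf v_l^\dagger\mathbf H_{r_ls_l}\mathbf b_l|^2}{z_l(\mathbf b_l)+J_l}\right),\qquad q_l=-\frac{\partial u_l}{\partial J_l}.$$

The label "off" has $\mathbf b_l=\mathbf 0$ and $u_l=q_l=0$. Since $\gamma U'(\gamma)\le U(\gamma)$,

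$$0\le q_lJ_l\le u_l.\tag{5}$$

For a labeling $o$ of all links, let

$$F(o)=\sum_l(u_l+q_lJ_l)-\sum_{l\ne j}q_lC_{lj}(\mathbf v_l,\mathbf b_j).\tag{6}$$

The $l$th part of (6) is the tangent to the convex function $J\mapsto u_l$ at $J_l$, evaluated at $J=\sum_{j\ne l}C_{lj}$. Hence *the beamformers in $o$ achieve a value of at least $F(o)$*. For Theorem 1, this holds after all $\mathbf b_l$ are scaled by a common factor to total power $\bar P$, so no power constraint remains. Below, "budgets" refers only to the constraints of Theorem 2.

*Lemma 3:* In time $(\Lambda\Gamma/\epsilon)^{O(N^2)}$ one can list a set $\mathcal V$ of unit vectors and, for each link, a set of labels with receive vectors in $\mathcal V$. These lists contain a labeling $o^\star$ that respects the budgets and has the following properties.

1) $J_l\ge\sum_{j\ne l}C_{lj}(\mathbf v_l,\mathbf b_j)$ and $u_l\le V$ for every active $l$.
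2) $\sum_lu_l\ge(1-O(\epsilon))\,\mathrm{OPT}-\epsilon V$.
3) All but at most $1/\delta$ active links are *regular*, meaning that $|\mathbf v_l^\dagger\mathbf H_{r_ls_l}\mathbf b_l|^2\ge\delta J_l/2$.
4) Each node carries at most $\nu=\lceil4N/\delta\rceil$ active links.

A *restriction* of $o^\star$ is obtained by turning any set of links off. Restrictions respect the budgets and inherit properties 1, 3 and 4.

## IV. Decomposition of an Arbitrary Metric

### A. Cluster trees

Put

$$\epsilon_1=\frac{\epsilon}{2\log_2L},\qquad h=\left\lceil\frac{\log(2L)}{\log(1+\epsilon_1)}\right\rceil=O(\epsilon^{-1}\log^2L).$$

A *cluster tree* discards some receivers and partitions the rest recursively into singletons, with depth at most $\log_2L$. Each inner node $A$ has a center $x$ and a radius $R>0$. Its children, called *clusters*, satisfy two conditions:

- Distinct clusters are at distance greater than $t=R/(2h)$.
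- All clusters except at most one lie in $B(x,2R)$.

A link belongs to $A$ if its receiver does.

*Lemma 4:* One can compute in polynomial time a list of cluster trees such that each receiver is discarded in at most a fraction $3\epsilon$ of them.

### B. A short description of the interference

Fix an inner node $A$. A link $j$ of $A$ is *long* if $d_j>t/2$ and one of its endpoints lies in $B(x,6R)$.

A *guess* specifies a set $E$ of labeled links of $A$ and a set $D$ of receivers. A link of $A$ is *free* if it is not in $E$, is not long, and has its receiver outside $D$. A *probe* is a pair $(l,\mathbf v)$ with $l$ a link of $A$ and $\mathbf v\in\mathcal V$. For each probe of a free link, the guess also specifies a number $\phi_{l,\mathbf v}\ge0$. This number is meant to estimate

$$I_{l,\mathbf v}(o)=\sum_{j\text{ free, not in the cluster of }l}C_{lj}(\mathbf v,\mathbf b_j).$$

*Lemma 5:* A list of guesses can be generated within the time bound of the theorem concerned, with the following property. For every restriction $o$ of $o^\star$ whose active links belong to $A$, some listed guess satisfies:

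1) It agrees with $o$ on $E$, and every active link outside $E$ is free.
2) $I_{l,\mathbf v}(o)\le\phi_{l,\mathbf v}$ for all free $l$ and all $\mathbf v\in\mathcal V$.
3) $\phi_{l,\mathbf v_l}\le I_{l,\mathbf v_l}(o)+\epsilon_1J_l$ for all free active $l$.

In addition, for every guess, free links with a common transmitter lie in the same cluster.

Property 2 covers links that are off in $o$. This matters because the algorithm may turn them on.

## V. A Recursive Pricing Algorithm

The recursion solves a more general problem. It receives a tree node $A$ and budgets. For each link of $A$, it also receives a set of allowed labels containing "off" and an arbitrary real function $g_l$ on that set. It tries to maximize

$$F_{A,g}(o)=\sum_{l\in A}g_l(o_l)-\sum_{l\ne j\in A}q_lC_{lj}(\mathbf v_l,\mathbf b_j).$$

Let $T=\lceil2L^4|\mathcal V|/\epsilon\rceil^2$ and $\zeta=2V/(L\sqrt T)$.

*Algorithm 1 (Recursive Pricing):* If $A$ is a leaf, return the best allowed labeling that respects the budgets and has at most $\nu$ active links. Otherwise, perform Steps 1–4 for each listed guess whose labels are allowed and respect the budgets. Return the best labeling found, or the all-off labeling if there is none.

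1) Fix the labels on $E$, deduct their powers from the budgets, and turn off all other links that are not free.

2) For each free $j$, disallow the labels with $q_j\phi_{j,\mathbf v_j}>2V$. Also disallow those with $C_{lj}(\mathbf v,\mathbf b_j)>\phi_{l,\mathbf v}$ for some probe of a free link $l$ in another cluster. Put $y_{l,\mathbf v}(o)=I_{l,\mathbf v}(o)/\phi_{l,\mathbf v}-1$, or $0$ if $\phi_{l,\mathbf v}=0$. Define
$$\Psi(o)=F_{A,g}(o)+\sum_{l\text{ free, active}}q_l\big(I_{l,\mathbf v_l}(o)-\phi_{l,\mathbf v_l}\big).\tag{7}$$
All terms coupling free links of different clusters cancel in (7).

3) Start from $\boldsymbol\lambda(1)=\mathbf 0$. For $i=1,\dots,T$, consider
$$\Psi(o)-\sum_{l,\mathbf v}\lambda_{l,\mathbf v}(i)\,y_{l,\mathbf v}(o).\tag{8}$$
Up to a constant, (8) is a sum over clusters $A'$ of functions $F_{A',g'}$ of their free links. Call Algorithm 1 on each cluster with the remaining budgets, treating its other links as off. Let $o(i)$ combine the outputs with the labels on $E$. Obtain $\lambda_{l,\mathbf v}(i+1)$ by projecting $\lambda_{l,\mathbf v}(i)+\zeta y_{l,\mathbf v}(o(i))$ onto $[0,2V]$.

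4) Consider the random labeling in which each cluster independently takes its part of a uniformly chosen $o(i)$. Fix these choices one cluster at a time, never decreasing the conditional expectation of $F_{A,g}$.

The expectations in Step 4 are computed term by term. The output respects the budgets by the last assertion of Lemma 5.

*Lemma 6:* Let $o$ be a restriction of $o^\star$ to links of $A$ that is allowed and respects the given budgets. For every $g$, Algorithm 1 returns a labeling of value at least $F_{A,g}(o)-\mathrm{err}(A)$. Here $\mathrm{err}$ is zero at leaves, and otherwise

$$\mathrm{err}(A)=\sum_{A'\text{ child of }A}\mathrm{err}(A')+\epsilon_1\sum_{l\in A}u_l(o_l^\star)+\frac{\epsilon V}{L^2}.\tag{9}$$

The error does not depend on $g$. Prices imposed at higher levels therefore do not amplify it.

## VI. Lower Bounds

The density of a graph is the fraction of its vertex pairs that are edges. Consider the task of distinguishing an $L$-vertex graph with a $k$-clique from one in which all $k$-vertex subgraphs have density at most $\theta$. We use two published results, both under ETH.

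- For some constant $c$ and $\theta=L^{-1/(\log\log L)^c}$, the task has no polynomial-time algorithm [18].
- For some constant $\epsilon_0>0$ and $\theta=1-\epsilon_0$, it requires time $L^{\tilde\Omega(\log L)}$ [19], where $\tilde\Omega$ hides powers of $\log\log L$.

*Theorem 3:* Fix $\alpha>0$ and $\kappa>1$, and assume ETH. Consider (3) with $U(\gamma)=\log(1+\gamma)$, unit weights and $N=1$, on $(\kappa,1)$-metric networks.

1) For every $\epsilon>0$, no deterministic polynomial-time algorithm guarantees a fraction $2^{-\alpha}+\epsilon$ of the optimum.
2) For some $\epsilon>0$, guaranteeing a fraction $1-\epsilon$ requires deterministic time $L^{\tilde\Omega(\log L)}$.

*Remark 2:* For $\alpha=4$, polynomial time cannot guarantee any fixed fraction above $1/16$ under ETH, while quasi-polynomial time guarantees every fixed fraction below one. The limit applies to polynomial-time implementations of the iterations in [1] and [4].

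The next result shows that the floor in Theorem 2 cannot be dropped unless NP has quasi-polynomial algorithms.

*Theorem 4:* Fix $\alpha>0$, $\kappa>1$ and $\epsilon>0$. Under per-transmitter budgets, it is NP-hard to guarantee a fraction $16/17+\epsilon$ of the unrestricted maximum weighted sum rate. This holds for $(\kappa,1)$-metric networks on a line with $N=1$.

## VII. Conclusion

Under a total power constraint and the conditions of Definition 1, joint beamforming and power control can be solved within a factor $1-\epsilon$ in the time (4). Neither weak interference nor low dimension is required. Under ETH, quasi-polynomial time is already necessary for single-antenna networks.

The exponent in (4) is large, so the algorithm is a complexity result rather than a practical method. It also gives no subexponential bound for arrays whose size is proportional to $L$. It remains open to find the correct power of $\log L$ in the exponent, and to remove the dependence on $\Gamma$ for multiantenna receivers.

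## VIII. Appendix

### A. Proof of Lemma 1

There are at most $N^2L^2$ Gaussian entries. With probability at least $1-1/(2L)$, each has squared modulus at most $\log(2N^2L^3)$. Then $\|\mathbf Z_{rs}\|^2\le W$ for all $r,s$, which gives condition 1.

Take $1/(8\sqrt W)$-nets of the two unit spheres, each of size at most $M=(24\sqrt W)^{2N}$. Suppose that the norm bound holds and condition 2 fails. Then some $K$ transmitters and $K$ receivers have unit vectors with $|\mathbf v_r^\dagger\mathbf Z_{rs}\mathbf u_s|<1/4$ for all pairs. The nearest net points give values below $1/2$.

For fixed nodes and net points, these $K^2$ values are moduli of independent $\mathcal{CN}(0,1)$ variables. Each is below $1/2$ with probability at most $1/4$. Since $2^K\ge2LM$, the union bound gives probability at most $(LM)^{2K}4^{-K^2}\le4^{-K}\le1/(2L)$. ∎

### B. Proof of Lemma 2

Take an optimal point, delete the links with zero signal, and scale to total power $\bar P$. If one link remains, we are done. Otherwise fix the beam directions, and let $G_{lj}$ be the resulting gains. As in [1], put

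$$B_{ll}=\frac{n_{r_l}}{\bar PG_{ll}},\qquad B_{lj}=B_{ll}+\frac{G_{lj}}{G_{ll}}\quad(j\ne l).$$

Any nonzero power vector, once scaled to total power $\bar P$, has $\mathsf{SIR}_l=p_l/(\mathbf{Bp})_l$.

Let $Y_l=\sum_{j\ne l}B_{lj}p_j$, and set

$$\pi_l=\min\Big\{1,\frac{(1+B_{ll})p_l}{\epsilon Y_l}\Big\},\qquad\tilde p_l=\frac{p_l}{\pi_l},\qquad\psi_l(Y)=U\Big(\frac{\tilde p_l}{B_{ll}\tilde p_l+Y}\Big).$$

If $\pi_l<1$, then $(1+B_{ll})\tilde p_l=\epsilon Y_l$. Using $\gamma/(1+\gamma)\le U(\gamma)\le\gamma$, we get

$$\pi_l\psi_l(Y_l)\ge\frac{p_l}{(1+\epsilon)Y_l}\ge\frac{U(\mathsf{SIR}_l)}{1+\epsilon}.$$

The inequality between the two ends is also true when $\pi_l=1$.

Select each link independently with probability $\pi_l$, and give a selected link power $\tilde p_l$. The resulting interference $\hat Y_l$ has mean $Y_l$ and is independent of the selection of $l$. Keep the selected links with $\hat Y_l\le Y_l/\epsilon$. Since $\psi_l$ is convex and decreasing, the inequalities of Jensen and Markov give

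$$\mathbb E\big[\psi_l(\hat Y_l)\mathbf 1\{\hat Y_l\le Y_l/\epsilon\}\big]\ge(1-\epsilon)\psi_l(Y_l).$$

Removing the other links only reduces interference. Some outcome therefore retains a fraction $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$ of the optimum.

Scale this outcome to total power $\bar P$, and reuse the symbols $p_l,Y_l$ for it. Every active link satisfies $(1+B_{ll})p_l\ge\epsilon^2Y_l$.

- If $B_{ll}\le1$, then $\mathsf{SIR}_l\ge1/(1+2/\epsilon^2)\ge\delta$.
- If $B_{ll}>1$, then $Y_l\ge B_{ll}(\bar P-p_l)$ gives $2p_l\ge\epsilon^2(\bar P-p_l)$. So $p_l\ge\delta\bar P$, which can hold for at most $1/\delta$ links. ∎

### C. Proof of Lemma 3

Start from the point in Lemma 2, or from a best benchmark point in Theorem 2.

*Receive vectors.* If $N_r=1$, take $\mathcal V=\{1\}$. Otherwise let $\mathcal V$ be an $\epsilon/\sqrt{L\Gamma}$-net of rational unit vectors, of size $(L\Gamma/\epsilon)^{O(N)}$.

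For an active link $l$, write $\mathbf y_j=\mathbf H_{r_ls_j}\mathbf b_j$ and choose $\mathbf v_l$ to maximize $\mathsf{SIR}_l$. Comparison with the matched filter gives

$$|\mathbf v_l^\dagger\mathbf y_l|^2\ge n_{r_l}\mathsf{SIR}_l\ge\|\mathbf y_l\|^2/(L\Gamma).$$

Moving $\mathbf v_l$ to the net thus changes the signal amplitude by at most a fraction $\epsilon$. It changes the vector $(\mathbf v_l^\dagger\mathbf y_j)_{j\ne l}$ by at most $\epsilon\sqrt{n_{r_l}}$ in norm. Each SIR retains a fraction $1-O(\epsilon)$.

*Transmit vectors.* Choose $\tau=\epsilon2^{-O(\Lambda)}$ so that $LN\tau^2$ is at most $\epsilon$ times every noise power and every power limit, and so that $w_l\tau^2/n_{r_l}\le\epsilon V/L$ for all $l$. Multiply all transmit vectors by $1-3\epsilon$. Then turn off the links whose signal amplitude is below $\tau$, which loses at most $\epsilon V$.

For a remaining link $j$, list as $\mathbf a_1,\mathbf a_2,\dots$ the coordinate vectors and all vectors $\mathbf H_{rs_j}^\dagger\mathbf v$, with $r$ a receiver and $\mathbf v\in\mathcal V$. Put $t_i=|\mathbf a_i^\dagger\mathbf b_j|+\tau$. Among the vectors $\mathbf a_i/t_i$, choose a basis with determinant of largest modulus. By Cramer's rule, each $\mathbf a_i/t_i$ is a combination of this basis with coefficients of modulus at most one.

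For each basis index $i$, round $\mathbf a_i^\dagger\mathbf b_j$ to a complex floating-point number with error at most $\epsilon t_i/N$. A fixed grid of $(\Lambda/\epsilon)^{O(1)}$ numbers suffices. Let $\hat{\mathbf b}_j$ be the vector that has these rounded inner products. Then $|\mathbf a_i^\dagger(\hat{\mathbf b}_j-\mathbf b_j)|\le\epsilon t_i$ for every $i$, and hence

$$|\mathbf a_i^\dagger\hat{\mathbf b}_j|^2\le(1+4\epsilon)|\mathbf a_i^\dagger\mathbf b_j|^2+\tau^2 .$$

Each signal amplitude retains a fraction $1-2\epsilon$. Since $(1-3\epsilon)^2(1+4\epsilon)\le1-2\epsilon$, the power constraints still hold. Each remaining SIR retains a fraction $1-O(\epsilon)$. The vector $\hat{\mathbf b}_j$ is determined by $N_t$ indices and $N_t$ grid values, so all candidates can be listed in the stated time.

*Nominal interference.* Each sum $\sum_{j\ne l}C_{lj}$ is now zero or lies in $[2^{-c},2^c]$, with $c$ polynomial in $\Lambda$ and $\log(1/\epsilon)$. Let $J_l$ be zero in the first case, and the sum rounded up to a power of $1+\epsilon$ in the second. By feasibility, $z_l+J_l$ is at most $1+\epsilon$ times the denominator of (1). Properties 1–3 follow. Here $u_l\le V$ because even $J_l=0$ gives an SIR attainable by link $l$ alone.

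*Links at one node.* At a transmitter $s$, let $\mathbf Q=\sum_{j:s_j=s}\mathbf b_j\mathbf b_j^\dagger$. For a regular link $l$ from $s$, put $\mathbf a=\mathbf H_{r_ls}^\dagger\mathbf v_l$. Regularity and the Cauchy–Schwarz inequality give

$$\frac\delta3\le\frac{|\mathbf a^\dagger\mathbf b_l|^2}{\mathbf a^\dagger\mathbf Q\mathbf a}\le\mathbf b_l^\dagger\mathbf Q^+\mathbf b_l ,$$

where $\mathbf Q^+$ is the pseudo-inverse. The right sides sum to at most $N$. At a receiver $r$, the same argument applies to the vectors $\mathbf H_{rs_j}\mathbf b_j$, with $\mathbf a=\mathbf v_l$. Adding the at most $1/\delta$ irregular links proves property 4. ∎

### D. Proof of Lemma 4

Given positive weights $\mu$ on the receivers, we first build one tree that discards at most a fraction $\epsilon$ of the weight.

Let $A$ contain at least two receivers. Let $R$ be the least radius for which some ball $B(x,R)$ with $x\in A$ contains more than half of $A$. Then $R>0$. Temporarily add $\mu(A)/|A|$ to the weight of each point of $A$.

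Pick a remaining point, and let $B_i$ be the set of remaining points within distance $it$ of it. The total weight is at most $2L$ times that of $B_0$. By the choice of $h$, there is an $i<h$ for which $B_{i+1}$ weighs at most $1+\epsilon_1$ times $B_i$. Remove $B_i$ as a piece, discard $B_{i+1}\setminus B_i$, and repeat.

The pieces are more than $t$ apart. Each has radius below $R/2$, and so contains at most half of $A$. The pieces meeting $B(x,R)$ lie in $B(x,2R)$, and each becomes a cluster. The other pieces together contain less than half of $A$, and are merged into one cluster. The discarded weight is at most $2\epsilon_1\mu(A)$.

Recurse on the clusters. There are at most $\log_2L$ levels, so the discarded fraction is at most $\epsilon$. Finally delete all discarded receivers from all nodes.

Now start with unit weights and build $m=\lceil\epsilon^{-1}\log_2L\rceil$ trees. After each tree, double the weights of the receivers it discards. The final total weight is at most $L(1+\epsilon)^m$. Each receiver is therefore discarded at most $\log_2L+2\epsilon m\le3\epsilon m$ times. ∎

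### E. Proof of Lemma 5

Put $K'=\nu K$ and $\Theta=\kappa^2(144h)^\alpha$. In this proof, "active" refers to $o$. A probe $(l,\mathbf v)$ *hears* an active link $j$ if

$$|\mathbf v^\dagger\mathbf H_{r_ls_j}\mathbf b_j|^2\ge\kappa^{-1}d(r_l,s_j)^{-\alpha}p_j .$$

Any $K'$ active links have at least $K$ distinct transmitters and at least $K$ distinct receivers. Definition 1 thus gives:

$(*)$ Given $K'$ active links and probes at $K$ distinct receivers, one of the probes hears one of the links.

*Step 1: Few long links are active.* Consider the regular long links with receiver in $B(x,6R)$. For two of them,

$$d(r_l,s_j)\le12R+d_j\le49h\,d_j.$$

Order these links by $p_jd_j^{-\alpha}$. Set aside the $K'$ smallest, and form as many disjoint groups of size $K'$ from the others as possible. Suppose there are $f\ge1$ groups.

By $(*)$, some link $l$ that was set aside has a probe $(l,\mathbf v_l)$ that hears at least $f/K$ of the grouped links. Hence

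$$J_l\ge(f/K)\,\kappa^{-1}(49h)^{-\alpha}p_ld_l^{-\alpha}.$$

The signal of $l$ is at most $\kappa p_ld_l^{-\alpha}$, so regularity gives $f\le2K\Theta/\delta$.

For regular long links with transmitter in $B(x,6R)$, use $d(r_l,s_j)\le49h\,d_l$ and order by $p_j$. The same bound follows. At most $1/\delta+2K'(2+2K\Theta/\delta)$ long links are therefore active.

*Step 2: Path loss between clusters is nearly of rank one.* Let $a(y)=\max\{1,d(x,y)/R\}$. For all pairs of links, the triangle inequality gives

$$d(r_l,s_j)\le2R\,a(r_l)a(s_j).\tag{10}$$

If $l$ and $j$ are in different clusters and $j$ is not long, we claim that also

$$d(r_l,s_j)\ge\frac{R\,a(r_l)a(s_j)}{72h}.\tag{11}$$

One of $r_l,r_j$ lies in $B(x,2R)$. If $r_j$ does, then $d_j\le t/2$. In either case the smaller of $a(r_l),a(s_j)$ is at most 3. If the larger exceeds 6, then $d(r_l,s_j)\ge R\,a(r_l)a(s_j)/6$. Otherwise $s_j\in B(x,6R)$, so $d_j\le t/2$ and

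$$d(r_l,s_j)\ge d(r_l,r_j)-d_j>R/(4h).$$

In this case $a(r_l)a(s_j)\le18$, which proves (11).

Define $e_l=\kappa\,(72h/(R\,a(r_l)))^\alpha$ and $m_j=p_j\,a(s_j)^{-\alpha}$. Then

$$|\mathbf v^\dagger\mathbf H_{r_ls_j}\mathbf b_j|^2\ \begin{cases}\le e_lm_j&\text{for the pairs in (11)},\\ \ge e_lm_j/\Theta&\text{whenever }(l,\mathbf v)\text{ hears }j.\end{cases}\tag{12}$$

*Step 3: Few receivers escape the interference.* Sort the active links by decreasing $m_j$ and cut the list into consecutive groups of size $K'$. Give each full group a weight equal to its smallest $m_j$, and let $S$ be the sum of these weights. The links after the first $K'$ satisfy $\sum m_j\le K'S$.

Call a probe $(l,\mathbf v)$ *deaf* if the links $j\ne l$ that it hears have $\sum m_j<S/2$. Let $D$ be the set of receivers with a deaf probe, and choose one such probe at each.

A probe *misses* a full group if it hears no member other than its own link. Each chosen probe misses groups of total weight above $S/2$. By $(*)$, each group is missed by fewer than $K+K'\le2K'$ chosen probes. Counting in two ways gives $|D|\le4K'$.

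Let $E$ consist of the following links, with their labels from $o$:

- the active long links;
- the active links with receiver in $D$;
- the first $K'$ links in the sorted list;
- an active link of largest power.

Property 1 holds. Let $M$ and $M'$ be the sums of $m_j$ and $p_j$, respectively, over the free active links. For a free active link $l$, the probe $(l,\mathbf v_l)$ is not deaf. By (12) and the choice of $E$,

$$e_lM\le2K'\Theta J_l,\qquad\sigma_lM'\le J_l.\tag{13}$$

*Step 4: Sampling.* Let $\theta=\epsilon_1/(15K'\Theta)$ and $Q=\lceil\theta^{-2}\log(2L|\mathcal V|)\rceil$. For free $l$ and free active $j$, put $X_{l,\mathbf v,j}=|\mathbf v^\dagger\mathbf H_{r_ls_j}\mathbf b_j|^2$ if they lie in different clusters, and $0$ otherwise. By (12), $0\le X_{l,\mathbf v,j}\le e_lm_j$.

Suppose $M>0$. Draw $j_1,\dots,j_Q$ independently with probabilities $m_j/M$. By Hoeffding's inequality and a union bound, some outcome satisfies

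$$\Big|\frac MQ\sum_{i}\frac{X_{l,\mathbf v,j_i}}{m_{j_i}}-\sum_jX_{l,\mathbf v,j}\Big|\le\theta e_lM$$

for all probes of free links. Round $M$ up to a power $\hat M$ of $1+\theta$, and set

$$\phi^{(1)}_{l,\mathbf v}=\hat M\Big(\theta e_l+\frac1Q\sum_i\frac{X_{l,\mathbf v,j_i}}{m_{j_i}}\Big).$$

This exceeds $\sum_jX_{l,\mathbf v,j}$ by an amount in $[0,5\theta e_lM]$. If $M=0$, take $\phi^{(1)}=0$.

Treat the terms $\sigma_lp_j$ in the same way, with $(\sigma_l,p_j,M')$ in place of $(e_l,m_j,M)$, to obtain $\phi^{(2)}$. By (13), $\phi=\phi^{(1)}+\phi^{(2)}$ has properties 2 and 3.

The guess is determined by $E$, $D$, at most $2Q$ labeled links, and two rounded numbers. The sizes $|E|$, $|D|$ and $Q$ are polynomial in $\kappa$, $K$, $N$, $1/\epsilon$, $1/\delta$ and $\log(\Lambda\Gamma)$, with degree depending only on $\alpha$. Each rounded number has $(\Lambda/\theta)^{O(1)}$ possible values. We list all such choices.

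Finally, suppose that free links $j,j'$ in different clusters share a transmitter. One receiver, say $r_j$, lies in $B(x,2R)$. Then $d_j\le t/2$, so the transmitter lies in $B(x,6R)$, and $d_{j'}\le t/2$ as well. This gives $d(r_j,r_{j'})\le t$, a contradiction. ∎

### F. Proof of Lemma 6

We use induction on the height of $A$. At a leaf, the claim follows from property 4 of Lemma 3.

At an inner node, take the guess that Lemma 5 provides for $o$. Step 2 keeps the labels of $o$. Indeed, $C_{lj}\le I_{l,\mathbf v}(o)\le\phi_{l,\mathbf v}$ for the relevant pairs, and by (5),

$$q_l\phi_{l,\mathbf v_l}\le(1+\epsilon_1)q_lJ_l\le2V.$$

Lemma 5 and (5) also give

$$y_{l,\mathbf v}(o)\le0,\qquad\Psi(o)\ge F_{A,g}(o)-\epsilon_1\sum_{l\in A}u_l(o_l^\star).\tag{14}$$

Let $e$ be the sum of the errors of the children. Apply the induction hypothesis to the restriction of $o$ to the free links of each cluster. For every $i$, this gives

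$$\Psi(o(i))-\sum_{l,\mathbf v}\lambda_{l,\mathbf v}(i)\,y_{l,\mathbf v}(o(i))\ge\Psi(o)-e.\tag{15}$$

Fix a probe and drop its subscripts. Step 2 ensures $|y|\le L$. For any $\lambda\in[0,2V]$, the projection step gives

$$(\lambda(i+1)-\lambda)^2\le(\lambda(i)-\lambda)^2+2\zeta\,y(o(i))(\lambda(i)-\lambda)+\zeta^2L^2.$$

Sum over $i$ and take $\lambda=0$ or $\lambda=2V$. With $\bar y$ the average of the $y(o(i))$, we obtain

$$\frac1T\sum_i\lambda(i)\,y(o(i))\ge2V\bar y_+-\frac{2VL}{\sqrt T}.$$

There are at most $L|\mathcal V|$ probes. Averaging (15) therefore yields

$$\frac1T\sum_i\Psi(o(i))-2V\sum_{l,\mathbf v}(\bar y_{l,\mathbf v})_+\ge\Psi(o)-e-\frac{\epsilon V}{L^2}.\tag{16}$$

Now consider the random labeling of Step 4. Since $\Psi$ is additive over clusters, its mean is the first term of (16). For allowed labels, $\phi_{l,\mathbf v}=0$ forces $I_{l,\mathbf v}=0$. So (7) can be written as

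$$F_{A,g}=\Psi-\sum_{l,\mathbf v}\big(\mathbf 1\{\mathbf v_l=\mathbf v\}\,q_l\phi_{l,\mathbf v}\big)\,y_{l,\mathbf v}.$$

The factor in parentheses lies in $[0,2V]$ and depends only on the cluster of $l$. The factor $y_{l,\mathbf v}$ depends only on the other clusters and has mean $\bar y_{l,\mathbf v}$. By independence, $\mathbb EF_{A,g}$ is at least the left side of (16). Step 4 attains at least this mean, and (14) completes the induction. ∎

### G. Proof of Theorems 1 and 2

Run Algorithm 1 at the root of every tree from Lemma 4, with $g_l=u_l+q_lJ_l$ and all listed labels allowed. Links with discarded receivers are turned off.

Write $u^\star=\sum_lu_l(o_l^\star)$. In some tree, the retained links carry at least $(1-3\epsilon)u^\star$. By property 1 of Lemma 3, the corresponding restriction of $o^\star$ has $F\ge(1-3\epsilon)u^\star$.

Each link belongs to at most $\log_2L$ inner nodes, and there are at most $L^2$ inner nodes. By (9), the error at the root is at most $\epsilon u^\star/2+\epsilon V$. The best output therefore has value at least $(1-O(\epsilon))\mathrm{OPT}-2\epsilon V$. Compare it with a single-link solution of value at least $(1-\epsilon)V$. The better of the two has value at least $(1-O(\epsilon))\mathrm{OPT}$.

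A call makes at most $LT$ recursive calls per guess, and the depth is at most $\log_2L$. Lemmas 3 and 5 then give the stated running times.

Finite precision suffices throughout. The utilities in $g_l$ may be rounded down within $\epsilon V/L$. The quantities $V$, $e_l$ and $a(s_j)^{-\alpha}$ may be replaced by rational upper bounds within a factor two, which affects only constants. The final scaling is needed only within a factor $1-\epsilon$. ∎

### H. Proof of Theorem 3

*Construction.* Take an $L$-vertex graph with adjacency matrix $\mathbf A$. Bounded values of $k$ can be decided by enumeration, so we may let $k$ be large. Put $\beta=2^\alpha$, and let $a$ be a large constant.

Create one link of length 1 for each vertex. Choose $R$ with $(2R)^{-\alpha}=a/k$. Place the endpoints of different links at distance $2R$ if their vertices are adjacent, and at distance $R$ otherwise. This is a metric once $R\ge1$. Use gains $d^{-\alpha}$, unit noise and $\bar P=k^2$. Rounding to rational data changes all gains by a factor $1+o(1)$, which $\kappa>1$ permits.

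A $k$-clique with equal powers has sum rate at least

$$k\big(\log(1+1/a)-o(1)\big).\tag{17}$$

For an upper bound, write $\mathbf p=\bar P\mathbf x$ with $\sum_lx_l=1$, and let $\mathbf z=\mathbf{Ax}$. Then

$$\mathsf{SIR}_l=\frac{kx_l}{1/k+a(\beta-(\beta-1)z_l-\beta x_l)}.$$

At most $\sqrt k$ links have $x_l>1/\sqrt k$, and they contribute $o(k)$. The sum rate is therefore at most $k(\Phi(\mathbf x)+o(1))$, where

$$\Phi(\mathbf x)=\frac1k\sum_l\log\Big(1+\frac{kx_l}{a(\beta-(\beta-1)z_l)}\Big).$$

Suppose that all $k$-vertex subgraphs have density at most $\theta$. We claim that

$$\mathbf y^\top\mathbf{Ay}\le\theta+1/k\quad\text{whenever }0\le y_l\le1/k,\ \textstyle\sum_ly_l\le1.\tag{18}$$

First increase $\mathbf y$ until its sum is one. The function $\mathbf y^\top(\mathbf A+\mathbf I)\mathbf y$ is convex along every transfer of mass between two coordinates. Repeated transfers thus reach a uniform vector on $k$ vertices without decreasing it. This proves (18).

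*Part 1.* Here $\theta=o(1)$. Fix a small $\tau>0$. At most $\tau k$ links have $x_l>1/(\tau k)$. By concavity, they contribute at most $\tau\log(1+1/(a\tau))$ to $\Phi$.

Let $\mathbf x'$ be the restriction of $\mathbf x$ to the other links, let $m$ be its sum, and put $\mathbf z'=\mathbf{Ax}'$. Then $z_l\le1-m+z_l'$ and $0\le z_l'\le m$. These links contribute at most

$$\frac1a\sum_l\frac{x_l'}{1+(\beta-1)(m-z_l')}\le\frac1a\Big(\frac{m}{1+(\beta-1)m}+(\beta-1)\mathbf x'^\top\mathbf{Ax}'\Big)\le\frac1{a\beta}+o(1).$$

The last step applies (18) to $\tau\mathbf x'$. Choose $a$ large and then $\tau$ small. The ratio of the resulting upper bound to (17) is then below $1/\beta+\epsilon$, and [18] applies.

*Part 2.* Here $\theta=1-\epsilon_0$. Convexity gives $1/(\beta-(\beta-1)z)\le1-(1-1/\beta)(1-z)$ on $[0,1]$. Hence

$$\Phi(\mathbf x)\le\frac1a\big(1-(1-1/\beta)Y\big),\qquad Y=\sum_{l,j}(1-A_{lj})x_lx_j.\tag{19}$$

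Put $\tau=\epsilon_0/12$. Call $l$ heavy if $x_l\ge\tau/k$, and let $m$ be the total of $x_l$ over the other links.

- If $m\ge\tau$, apply (18) to those links after dividing by $m$. This gives $Y\ge\tau^2(\epsilon_0-1/k)$.
- If at least $(1-3\tau)k$ links are heavy, apply (18) to the vector equal to $1/k$ on $\lceil(1-3\tau)k\rceil$ of them. This gives $Y\ge\tau^2(\epsilon_0/2-1/k)$.

In both cases (19) gives $\Phi\le(1-c)/a$, with $c>0$ independent of $a$. In the remaining case, concavity gives

$$\Phi\le(1-3\tau)\log\Big(1+\frac{1-m}{a(1-3\tau)}\Big)+\frac ma\le\frac1a-\frac{(1-\tau)^2}{2a^2(1-3\tau)}+O(a^{-3}).$$

Now $(1-\tau)^2>1-3\tau$, while $\log(1+1/a)\ge1/a-1/(2a^2)$. For a large fixed $a$, every case is therefore below (17) by a constant factor. The claim follows from [19]. ∎

### I. Proof of Theorem 4

It is NP-hard to approximate weighted Max-Cut within a fraction $16/17+\epsilon$ [20]. Take a graph on $\{1,\dots,n\}$ with edge weights $c_{ij}$ summing to one. Its maximum cut is at least $1/2$. Let $R=n^c$, where $c$ is a large constant depending on $\alpha$.

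For each ordered adjacent pair $(i,j)$, create a link with its own transmitter at site $i$ and its own receiver at site $j$. The nodes of site $i$ occupy distinct integers in $[iR,iR+2n)$. Use gains $G=d^{-\alpha}$, unit noise, budgets $P=R^{\alpha/2}$ and weights $w_l=c_{ij}/(PG_{ll})$. All of these are rounded with relative error $o(1)$.

Given a cut, use full power on the links directed from one side to the other. Their signals and total interference are all $o(1)$. The weighted sum rate is thus at least the cut weight minus $o(1)$.

Conversely, given any feasible powers, let $S$ be the set of sites containing a transmitter of power at least $R^{\alpha/4}$.

- A link starting outside $S$ contributes at most $c_{ij}R^{-\alpha/4}$.
- A link ending in $S$ contributes $O(c_{ij}(2n)^\alpha R^{-\alpha/4})$.
- Every other link contributes at most $c_{ij}$.

Up to the rounding error, the value is therefore at most the weight of the cut defined by $S$, plus $o(1)$. An approximate solution thus yields an approximate maximum cut with the same ratio up to $o(1)$. ∎
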